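# STRUCTURED ARTIFICIAL NOISE DESIGN FOR MULTI-TIER QOS DISCRIMINATION WITH STATISTICAL CSI: THE HIGH-POWER CAPACITY REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a downlink in which a multiple-antenna transmitter (Alice) knows only the statistics of the fading. She serves any finite number of single-antenna, non-colluding users, arranged in tiers. Each user must decode the message layers of its tier and learn nothing about higher layers. The fading may have memory; we assume that it is stationary, mixing and regular, and that each user knows its own channel. We determine the secrecy capacity region to first order as the power $P$ grows. The rates of two users can be separated by at most $2\bar d\log\log P+O(1)$, where $\bar d$ is the Ornstein distance between their channel-direction processes. To first order, these pairwise bounds are the only constraints. For two tiers, artificial noise (AN) exactly doubles the leading coefficient, whereas Gaussian signaling with Gaussian AN gives only a bounded advantage. A difference in temporal correlation alone yields unbounded secrecy capacity, even against a stronger eavesdropper with the same spatial correlation. The main tool is a family of space-time constellations whose received entropy approximates any prescribed continuous, Hamming-Lipschitz function of the direction sequence.

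***Index Terms*—** QoS discrimination, artificial noise, statistical CSI, secrecy capacity region, Ornstein distance

## 1. INTRODUCTION

This paper asks how far a transmitter can separate the quality of service (QoS) of its users when it has only statistical channel state information (CSI). Liao, Chang, Ma and Chi [1] formulated QoS discrimination between a legitimate receiver (Bob) and several unauthorized receivers (Eves), motivated in part by paid and unpaid broadcast users. Building on the AN of Goel and Negi [2], they jointly optimized a beamformer and a Gaussian AN covariance under signal-to-interference-plus-noise ratio (SINR) constraints. Their formulation allows CSI consisting of correlation matrices only, but it can then be infeasible at every power. It leaves open whether the obstacle lies in the channel or in the design, and how much AN is worth once all codes are allowed.

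With statistical CSI, Li and Petropulu [3] optimized Gaussian inputs. Lin and Lin [4] found the secrecy capacity for one Eve and spatially white, memoryless Rayleigh fading; it is bounded in $P$. The aligned image set argument of Davoodi and Jafar [5] limits the entropy difference between two users to order $\log\log P$ under a bounded-density assumption. Jafar [6] exploited differences in temporal fading structure, using channels that repeat exactly. Several Bobs and Eves form a compound wiretap channel [7], for which Khisti [8] showed that the worst Bob–Eve pair need not determine even the degrees of freedom. Layered decoding with layered secrecy was solved for degraded channels in [9]. We know of no published result that gives the growth rate of secrecy capacity under statistical CSI with several general Eves or with fading memory.

We determine this growth for any number of users and tiers, under the assumptions (A1)–(A2) below. Let $d_{ij}$ be the Ornstein distance [10] between the channel-direction processes of users $i$ and $j$. To first order, an assignment of rates to the tiers is achievable exactly when the total rates of every two users differ by at most $2d_{ij}\log\log P$. In particular, for a group of Bobs and a group of Eves whose smallest mutual distance is $d$,

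$$C(P)=(2d+o(1))\log\log P,\qquad C_0(P)=(d+o(1))\log\log P,$$

where $C$ is the secrecy capacity and $C_0$ is its counterpart without AN.

The converse combines the counting argument of [5] with a coupling. The single-slot ingredients of the design are classical in geometric measure theory. The digit sets of Sec. 4.1 are Perron-tree constructions of the kind used by Keich [11], and Sec. 4.2 proves a finite version of the prescribed-projection theorems of Davies [12] and Falconer [13]. The step that handles many users and memory is in Sec. 4.3. There we stack exponentially many such sets with random dithers, so that their entropy losses combine as a maximum over the whole block. McShane's formula [14] then lets one input discriminate optimally among all users at once.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

Alice has $N_t\ge2$ antennas, and user $i$ receives

$$y_i(t)=\mathbf h_i(t)^H\mathbf x(t)+v_i(t),\tag{1}$$

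where the noise is i.i.d. $\mathcal{CN}(0,1)$ and independent of the fading. Alice knows only the laws of the fading processes and has no feedback. Over $n$ slots, user $i$ observes $Y_i=(y_i(t),\mathbf h_i(t))_{t\le n}$. Logarithms are natural.

Let $\Theta$ be the space of complex lines in $\mathbb C^{N_t}$, and let $\sigma$ be its unitarily invariant probability measure. Fix a Borel choice of unit vector $\mathbf u(\theta)$ on each line. The *direction* of user $i$ at time $t$ is the line through $\mathbf h_i(t)$, and $\mu_i^n$ is the law of $n$ consecutive directions. We assume the following for every user.

- **(A1)** The process $\mathbf h_i(t)$ is stationary and mixing, and $\mathrm E\,|\log\|\mathbf h_i(t)\||<\infty$.
- **(A2)** The directions are *regular*: the relative entropy satisfies $D(\mu_i^n\|\sigma^n)\le\kappa n$ for all $n$, with $\kappa<\infty$.

Both hold for stationary Rayleigh or Rician fading whose random part has a spectral density matrix with integrable log-determinant. For (A2), compare with i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$ fading, and use data processing and the Szegő–Kolmogorov formula.

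The users are divided into nonempty tiers $0,\dots,K$, and $k(i)$ is the tier of user $i$. Alice stochastically encodes independent uniform messages $W_1,\dots,W_K$, subject to $\mathrm E\sum_t\|\mathbf x(t)\|^2\le nP$. Rates $R_1,\dots,R_K$ are achievable if, as $n\to\infty$, every user $i$ in tier $k$ decodes $W_1,\dots,W_k$ with vanishing error probability and

$$I(W_{k+1},\dots,W_K;Y_i\mid W_1,\dots,W_k)=o(n).$$

For $K=1$ we call the two tiers Eves and Bobs, and $C(P)$ is the largest rate. Such a code *uses no AN* if its transmitted sequence takes $e^{O(n)}$ values and every Bob recovers that sequence with vanishing error probability. This permits random codeword selection but excludes channel prefixing [15]. The largest rate of these codes is $C_0(P)$.

For laws $\mu,\nu$ on $\Theta^n$, let $\mathsf T(\mu,\nu)$ be the infimum, over couplings, of the expected number of slots in which the two sequences differ. Stationarity makes $\mathsf T(\mu_i^n,\mu_j^n)$ superadditive in $n$, and the Ornstein distance is

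$$d_{ij}=\lim_n\tfrac1n\mathsf T(\mu_i^n,\mu_j^n)=\sup_n\tfrac1n\mathsf T(\mu_i^n,\mu_j^n).\tag{2}$$

It vanishes only when the two direction processes have the same law. We call $f:\Theta^n\to\mathbb R$ *Lipschitz* if changing one coordinate changes $f$ by at most $1$.

Let $\lfloor\cdot\rfloor$ round real and imaginary parts down. For an input $\mathbf x$ on $n$ slots with finite second moment, define the *entropy profile*

$$H_{\mathbf x}(\theta)=H\big(\lfloor\mathbf u(\theta_t)^H\mathbf x(t)\rfloor,\ t\le n\big),\qquad\theta\in\Theta^n .$$

Throughout, $c$ is a constant that may change from line to line. It does not depend on the power, the block length or the input. We use three elementary facts.

**(F1)** A Gaussian-integer variable with second moment at most $s$ has entropy at most $\log(1+s)+c$. This follows by adding a uniform dither and applying the Gaussian maximum-entropy bound.

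**(F2)** Let $V\in\mathbb C^n$ have finite second moment, and let $y_t=a_tV_t+v_t$ with fixed $a_t\ne0$. By (F1), $H(\lfloor V\rfloor\mid y)\le\sum_t(c+\log(1+|a_t|^{-2}))$. Also, $I(V;y\mid\lfloor V\rfloor)\le\sum_t\log(1+2|a_t|^2)$. Hence $I(V;y)$ and $H(\lfloor V\rfloor)$ differ by at most $\sum_t(c+|\log|a_t|^2|)$. With (A1), this gives

$$\Big|I(\mathbf x;Y_i)-\int H_{\mathbf x}\,d\mu_i^n\Big|\le cn.\tag{3}$$

**(F3)** A *constellation* is a function of a uniform label from a finite set; different labels may give the same point. Project a single-slot constellation $\mathbf b$ along $\mathbf u(\theta)$. Let $M_r$ count the labels whose projections are within distance $r$ of the transmitted one. Let $M^\square_s$ count those in the same cell of a square grid of side $s$.

If $r\ge\sqrt2s$, then $M_s^\square\le M_r$. Summing cell by cell shows that $\mathrm E[M_r/M_s^\square]$ is at most the largest number of cells within distance $r$ of a point. By Jensen's inequality, any two of the variables $\log M_r$, $\log M^\square_s$ therefore differ in $L^1$ by a constant depending only on the radii and sides. In particular,

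$$\mathrm E\log M_1=\log(\#\text{labels})-H_{\mathbf b}(\theta)+O(1).\tag{4}$$

## 3. LIMITS OF QOS DISCRIMINATION

In this section we bound the advantage that any input can give one user over another. We then show that Gaussian inputs fall short of this bound.

### 3.1. Changing the Directions in a Set of Slots

Fix $Q\ge e$, a sequence $\theta\in\Theta^n$ and a set $\mathcal J$ of slots. Let $\theta'$ agree with $\theta$ outside $\mathcal J$, and let $\theta'_{\mathcal J}$ have law $\nu$. We prove that

$$H_{\mathbf x}(\theta)-\mathrm E H_{\mathbf x}(\theta')\le|\mathcal J|\log\log Q+D(\nu\|\sigma^{\mathcal J})+c\big(n+\mathrm E\|\mathbf x\|^2/Q\big).\tag{5}$$

Let $\xi$ be the rounded projection of $\mathbf x$ along $\theta$. For each possible value $a$ of $\xi$, draw $\mathbf x_a$ from the law of $\mathbf x$ given $\xi=a$, independently of everything else. Then $\mathbf x_\xi$ has the law of $\mathbf x$. Given the table $\{\mathbf x_a\}$, the rounded projection $\xi'$ of $\mathbf x_\xi$ along $\theta'$ is a function of $\xi$. Thus, for each $\theta'$,

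$$H_{\mathbf x}(\theta')\ge H(\xi'\mid\text{table})=H(\xi)-H(\xi\mid\xi',\text{table}).$$

Let $\mathcal A(a)$ be the set of values $b$ that produce the same $\xi'$ as $a$, and put $w(a)=\prod_{t\in\mathcal J}(1+|a_t|^2/Q)^{-1}$. Gibbs' inequality gives

$$H(\xi\mid\xi',\text{table})\le\mathrm E\log\sum_{b\in\mathcal A(\xi)}w(b)-\mathrm E\log w(\xi).\tag{6}$$

The term $-\mathrm E\log w(\xi)$ is at most $c(n+\mathrm E\|\mathbf x\|^2/Q)$.

Membership $b\in\mathcal A(a)$ requires $b_t=a_t$ outside $\mathcal J$. For $t\in\mathcal J$ it requires $|\mathbf u(\theta'_t)^H\mathbf d_t|\le\sqrt2$, where $\mathbf d_t=\mathbf x_a(t)-\mathbf x_b(t)$ has norm at least $|a_t-b_t|-\sqrt2$. Under $\sigma$, the ratio $|\mathbf u^H\mathbf d|^2/\|\mathbf d\|^2$ is $\mathrm{Beta}(1,N_t-1)$. Each such requirement therefore has probability at most $c/(1+|a_t-b_t|^2)$, and

$$\int\sum_{b\in\mathcal A(a)}w(b)\,d\sigma^{\mathcal J}\le\prod_{t\in\mathcal J}\sum_{b_t}\frac{c}{(1+|b_t|^2/Q)(1+|a_t-b_t|^2)}\le(c\log Q)^{|\mathcal J|}.$$

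In the last step, the terms with $|a_t-b_t|\le\sqrt Q$ sum to $O(\log Q)$. The others sum to $O(1)$ by the Cauchy–Schwarz inequality. Now apply the Donsker–Varadhan inequality

$$\int\log F\,d\nu\le\log\int F\,d\sigma^{\mathcal J}+D(\nu\|\sigma^{\mathcal J})\tag{7}$$

to the sum in (6). This proves (5).

### 3.2. Upper Bound by Coupling

Take any coupling $(\theta,\theta')$ of two laws $\mu,\nu$ on $\Theta^n$, and let $\mathcal J$ be the set of disagreements. Resample $\theta_{\mathcal J}$ and $\theta'_{\mathcal J}$ so that they are conditionally independent given $\mathcal J$ and the common coordinates. This preserves the laws of $(\mathcal J,\theta)$ and $(\mathcal J,\theta')$.

Apply (5) conditionally on $(\mathcal J,\theta)$. By the chain rule, the relative entropy term has mean at most

$$\mathrm E\,D\big(\mathrm{law}(\theta'\mid\mathcal J)\,\|\,\sigma^n\big)=D(\nu\|\sigma^n)+I(\mathcal J;\theta')\le D(\nu\|\sigma^n)+n\log2.$$

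Taking the infimum over couplings gives the following result.

**Proposition 1** *For every input $\mathbf x$ with finite second moment, all laws $\mu,\nu$ on $\Theta^n$, and $Q\ge e$,*

$$\int H_{\mathbf x}\,d\mu-\int H_{\mathbf x}\,d\nu\le\mathsf T(\mu,\nu)\log\log Q+D(\nu\|\sigma^n)+c\big(n+\mathrm E\|\mathbf x\|^2/Q\big).$$

Now consider users $i$ and $j$ in tiers $k>l$. Write $W'=(W_1,\dots,W_l)$ and $W''=(W_1,\dots,W_k)$. Fano's inequality and secrecy give

$$\begin{aligned}n(R_{l+1}+\dots+R_k)&\le I(W'';Y_i\mid W')-I(W'';Y_j\mid W')+o(n)\\&=\big[I(\mathbf x;Y_i\mid W')-I(\mathbf x;Y_j\mid W')\big]+\big[I(\mathbf x;Y_j\mid W'')-I(\mathbf x;Y_i\mid W'')\big]+o(n).\end{aligned}$$

In each bracket, apply (3) and Proposition 1 with $Q=P+e$ to each conditional law of $\mathbf x$, and average. Using (2) and (A2), we obtain

$$R_{l+1}+\dots+R_k\le2d_{ij}\log\log(P+e)+c.\tag{8}$$

For a code without AN, take a Bob $i$ and an Eve $j$. Both $H(W_1\mid\mathbf x)$ and $H(\mathbf x\mid Y_i)$ are $o(n)$. Hence $nR_1\le H(\mathbf x\mid Y_j)+o(n)=I(\mathbf x;Y_i)-I(\mathbf x;Y_j)+o(n)$. Only one bracket remains, so

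$$C_0(P)\le d_{ij}\log\log(P+e)+c.\tag{9}$$

### 3.3. Saturation of Gaussian Designs

Let $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf K)$ on $n$ slots. Let $J(\theta)$ be the mutual information for the channel vectors $\mathbf u_t=\mathbf u(\theta_t)$. By the Cauchy–Binet formula, $J=\log\|F(\mathbf u_1,\dots,\mathbf u_n)\|^2$. Here $F$ lists the $n\times n$ minors of the matrix whose $t$th row is $\mathbf u_t^H$ times the $t$th block row of $[\mathbf K^{1/2}\ \ \mathbf I]$. It is conjugate-linear in each argument.

Let $F_t$ be the maximum of $\|F\|$ over unit vectors $\mathbf u_{t+1},\dots,\mathbf u_n$. As a function of $\mathbf u_t$, it is a seminorm whose maximum on the unit sphere is $F_{t-1}$. A supporting functional at a maximizer $\mathbf v$ gives $F_t\ge F_{t-1}|\mathbf v^H\mathbf u_t|$, where $\mathbf v$ depends only on earlier vectors.

Since $\int|\mathbf v^H\mathbf u|^{-1}d\sigma<\infty$, successive integration gives $\int e^{(\max J-J)/2}d\sigma^n\le c^n$. By (7), (A2) and (F2), every user has $|I(\mathbf x;Y_i)-\max J|\le cn$. We apply this once to the total input and once to the AN alone.

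**Proposition 2** *Assume (A1)–(A2). Let $\mathbf x=\mathbf s+\mathbf z$, where the signal $\mathbf s$ and the AN $\mathbf z$ are independent circularly symmetric Gaussian vectors with arbitrary space-time covariances. Then $\frac1n|I(\mathbf s;Y_i)-I(\mathbf s;Y_j)|\le c$ for all users $i,j$.*

## 4. PROPOSED TRANSMIT DESIGN USING STRUCTURED ARTIFICIAL NOISE

We now build inputs that attain (8) and (9) to first order. The design has an integer parameter $\ell\to\infty$, and we write $\Lambda=2^\ell$ and $L=\log\ell$. The power will be $2^{O(\ell)}$, so that $L=\log\log P+O(1)$. Constants in $O(\cdot)$ may now depend on all fixed design choices, including the number of slots, but not on $\ell$.

### 4.1. Digit Sets That Shrink on Slabs

For almost every $\theta$, the first entry $u_1$ of $\mathbf u(\theta)$ is nonzero. Put

$$\pi_\theta(\mathbf x)=\mathbf u(\theta)^H\mathbf x/\bar u_1=x_1+\sum_{k\ge2}\zeta_kx_k,\qquad\zeta_k=\bar u_k/\bar u_1 .$$

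The real and imaginary parts of the $\zeta_k$ are coordinates in which $\sigma$ has a density. Every real affine function $a$ of these coordinates can be written as $a(\theta)=\mathrm{Re}\,\pi_\theta(\mathbf w(a))$, with $\mathbf w(a)\in\mathbb C^{N_t}$ real-linear in $a$. A *slab* is a set $\{|a|<1\}$, where $a$ is not identically $\pm1$.

Let $U$ be the union of the slabs of $a_1,\dots,a_p$. Divide $\{0,\dots,\ell-1\}$ into $p$ runs of consecutive integers, with lengths as equal as possible. On run $j$, set $\alpha_k=a_j-\gamma_k$, where $\gamma_k$ increases from $-1$ to $1$ in equal steps. For uniform $\omega\in\{0,1\}^\ell$, define the affine function

$$b_\omega=\sum_{k=0}^{\ell-1}2^k\omega_k\alpha_k .$$

For almost every $\theta$, the following hold with constants depending on $\theta$.

- **(P1)** If $\theta\in U$, then $\lfloor b_\omega(\theta)\rfloor$ takes $O(2^\ell/\ell)$ values.
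- **(P2)** If $\theta\notin U$, then $H(\omega\mid\lfloor b_\omega(\theta)\rfloor)=O(1)$.

To prove (P1), choose $j$ with $|a_j(\theta)|<1$. Let run $j$ start at $k_1$, and let $k_0$ be the index in this run for which $\gamma_{k_0}$ is closest to $a_j(\theta)$. Then $k_0-k_1=\Omega(\ell)$. For $k_1\le k\le k_0$ we have $|\alpha_k(\theta)|=O((1+k_0-k)/\ell)$, and all $\alpha_k(\theta)$ are bounded. Consequently,

$$\sum_{k\le k_0}2^k|\alpha_k(\theta)|=O(2^{k_0}/\ell+2^{k_1})=O(2^{k_0}/\ell).$$

Each of the $2^{\ell-1-k_0}$ choices of the higher digits thus allows $O(2^{k_0}/\ell)$ rounded values.

To prove (P2), discard the null set on which some $|a_j|=1$, and evaluate all functions at $\theta$. Then $|\alpha_k|\ge\eta>0$, and $V=\sum_k|\alpha_{k+1}-\alpha_k|=O(1)$. The integer $m_k=\sum_{j\le k}2^j\omega_j$ is uniform on $\{0,\dots,2^{k+1}-1\}$, and $\omega_k=1$ exactly when $m_k\ge2^k$.

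Given $\lfloor b_\omega\rfloor$ and the digits above $k$, subtract the contribution of those digits and divide by $\alpha_k$. This estimates $m_k$ with error at most

$$\delta_k=\frac1\eta\Big(1+\sum_{j<k}2^j|\alpha_j-\alpha_k|\Big).$$

The digit $\omega_k$ is determined unless the estimate is within $\delta_k$ of $2^k$. That event has probability at most $(4\delta_k+1)2^{-k-1}$. Expanding $\alpha_j-\alpha_k$ into consecutive differences gives $\sum_k2^{-k}\delta_k\le(2+2V)/\eta$. The chain rule, applied from the highest digit down, proves (P2).

### 4.2. Prescribing the Set of Directions

We first show that finite unions of slabs approximate every Borel set in $\sigma$-measure. The approximable sets include the slabs, which generate the Borel sets up to null sets, and they are closed under countable unions. It remains to approximate the complement of a finite union $U$.

Draw $\lceil\ell^{3/2}\rceil$ independent shifts $s$, uniform on $[-\ell2^\ell,\ell2^\ell]$. Let $U'$ be the union of the slabs $\{|b_\omega-s|<1\}$ over these shifts and all $\omega$.

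- For almost every $\theta\in U$, one shift covers $\theta$ with probability $O(\ell^{-2})$, by (P1).
- For almost every $\theta\notin U$, (P2) gives $\Omega(2^\ell)$ distinct values of $\lfloor b_\omega(\theta)\rfloor$, all of size $O(2^\ell)$. One shift then covers $\theta$ with probability $\Omega(1/\ell)$.

Thus $\Pr(\theta\in U')$ tends to $0$ on $U$ and to $1$ off $U$. By dominated convergence, $U'$ approximates the complement of $U$.

Next, suppose that $\sigma(U)<1$, and define a constellation with $4^\ell$ labels by

$$\mathbf b=\mathbf w(b_\omega)+\sqrt{-1}\,m\,\mathbf e_1,\qquad m\in\{0,\dots,2^\ell-1\},$$

where $\mathbf e_1$ is the first coordinate vector. Its norm is $O(\Lambda)$. The real part of $\pi_\theta(\mathbf b)$ is $b_\omega(\theta)$. The imaginary part is $m$ plus a term of size $O(\Lambda)$ determined by $\omega$.

Off $U$, (P2) shows that the label has entropy $O(1)$ given $\lfloor\pi_\theta(\mathbf b)\rfloor$. So $\mathrm E\log M_1=O(1)$ by (F3).

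On $U$, (P1) shows that only $O(4^\ell/\ell)$ cells are occupied. The transmitted cell therefore holds at most $\ell e^{-s}$ labels with probability $O(e^{-s})$. By (F3),

$$\mathrm E(L-\log M_1)^+=O(1).\tag{10}$$

For the matching upper bound, fix $\theta_0\notin U$ satisfying (P2), so that $H_{\mathbf b}(\theta_0)\ge\log4^\ell-O(1)$. For $\eta>0$, let $\mathcal F=\{\theta:\log4^\ell-H_{\mathbf b}(\theta)>(1+\eta)L\}$. If $\sigma(\mathcal F)>0$, apply (5) at $\theta_0$ with one slot, $Q=4^\ell$ and $\nu=\sigma(\cdot\mid\mathcal F)$. This gives

$$(1+\eta)L\le L+\log(1/\sigma(\mathcal F))+O(1),$$

so $\sigma(\mathcal F)\to0$. Together with (4) and (10), this shows that $\mathrm E|L^{-1}\log M_1-1_U(\theta)|\to0$ in $\sigma$-measure.

By (F3), dividing $\mathbf b$ by a constant does not affect this conclusion. Letting $U$ approach a given set sufficiently slowly as $\ell$ grows yields the following.

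**Proposition 3** *For every Borel set $A\subset\Theta$ with $\sigma(A)<1$, there are single-slot constellations with $\Lambda^2$ labels and norm at most $\Lambda$ such that*

$$\mathrm E\,\big|L^{-1}\log M_1-1_A(\theta)\big|\to0\quad\text{in }\sigma\text{-measure.}$$

### 4.3. Realizing Lipschitz Entropy Profiles

Using Proposition 3 independently in each slot gives only profiles that are additive over time. To go further, fix $n$ and consider

$$g(\theta)=\max_{1\le s\le S}\Big(\beta_s+\sum_{t=1}^n1_{A_{s,t}}(\theta_t)\Big),\qquad0=\beta_1\le\dots\le\beta_S,\tag{11}$$

where $\sigma(A_{s,t})<1$. We build a constellation whose entropy loss is $Lg+o(L)$.

The label is $\lambda=(\lambda_1,\dots,\lambda_S)$. Its component $\lambda_s$ selects, for each $t$, a point $\mathbf b_s(t)$ of the constellation of Proposition 3 for $A_{s,t}$. It also contains an extra index with $m_s=\lceil\ell^{\beta_s-\beta_{s-1}}\rceil$ values, where $\beta_0=0$. Thus $\log(m_1\cdots m_s)=\beta_sL+O(1)$.

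For each $s\ge2$ and each value of $\lambda_{\ge s}$, draw an independent dither $\mathbf d_s(\lambda_{\ge s})$. Its $n$ slots are independent and uniform on the unit ball of $\mathbb C^{N_t}$. Put $\mathbf d_1=\mathbf 0$ and

$$\mathbf x(\lambda)=\sum_{s=1}^S\Lambda^{s-1}\big(\mathbf b_s+\mathbf d_s(\lambda_{\ge s})\big).\tag{12}$$

Then $\|\mathbf x(t)\|\le3\Lambda^S$. Given $\lambda_{>s}$, the input is a known vector plus $\Lambda^{s-1}(\mathbf b_s+\mathbf r)$, with $\|\mathbf r(t)\|\le4$.

For a fixed dither table, let $\Delta(\theta)=H(\lambda)-H_{\mathbf x}(\theta)$. This is the entropy of the label given the rounded projections. Write $M_r^{s,t}$ for the count of (F3) associated with $\mathbf b_s(t)$ and $\theta_t$.

*Lower bound on $\Delta$.* By (F1), the entropy of the rounded projections given $\lambda_{>s}$ is at most

$$\sum_tH_{\mathbf b_s(t)}(\theta_t)+2n(s-1)\log\Lambda+O(1).$$

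On the other hand, $H(\lambda_{\le s})\ge2ns\log\Lambda+\beta_sL$. Subtracting and using (4), we get, for every table and every $s$,

$$\Delta(\theta)\ge\beta_sL+\sum_t\mathrm E\log M_1^{s,t}-O(1).\tag{13}$$

*Upper bound on $\Delta$.* Fix $\lambda$, and count the labels $\tilde\lambda$ with the same rounded projections. Group them by the largest $s$ for which $\tilde\lambda_s\ne\lambda_s$, counting $\lambda$ itself under $s=1$.

A collision forces the projections of $\mathbf b_s(t)$ and $\tilde{\mathbf b}_s(t)$ to be within distance $10$ for every $t$. This leaves at most $m_s\prod_tM_{10}^{s,t}$ choices of $\tilde\lambda_s$. There are $m_1\cdots m_{s-1}\Lambda^{2n(s-1)}$ choices of the lower components.

For $s\ge2$, the dither $\mathbf d_s(\tilde\lambda_{\ge s})$ is independent of all other dithers in $\mathbf x(\lambda)$ and $\mathbf x(\tilde\lambda)$. Its projections have bounded densities. Each candidate therefore collides with probability $O(\Lambda^{-2n(s-1)})$, which cancels the power of $\Lambda$ in the number of candidates.

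The expected count is thus $O\big(\sum_s\ell^{\beta_s}\prod_tM_{10}^{s,t}\big)$. Since $\Delta$ is the mean logarithm of the count, Jensen's inequality gives

$$\mathrm E_{\rm table}\,\Delta(\theta)\le\mathrm E\max_s\Big(\beta_sL+\sum_t\log M_{10}^{s,t}\Big)+O(1).\tag{14}$$

By Proposition 3 and (F3), there is a nonnegative function $\epsilon_\ell(\theta)$, tending to $0$ in $\sigma^n$-measure, with two properties. First, (13) gives $\Delta/L\ge g-\epsilon_\ell$ for every table. Second, (14) gives $\mathrm E_{\rm table}\Delta/L\le g+\epsilon_\ell$. Hence $\mathrm E_{\rm table}|\Delta/L-g|\le3\epsilon_\ell$, and we can choose tables for which $\Delta/L\to g$ in $\sigma^n$-measure.

*Convergence of averages.* Let $D(\nu\|\sigma^n)<\infty$ and $\mathcal F=\{|\Delta/L-g|>\eta\}$, so that $\nu(\mathcal F)\to0$. For large $\ell$ there is a point $\theta_0\notin\mathcal F$, and $\Delta(\theta_0)=O(L)$. Apply (5) at $\theta_0$, with all slots, $Q=\Lambda^{2S}$ and the law $\nu(\cdot\mid\mathcal F)$. Multiplying by $\nu(\mathcal F)$ gives

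$$\int_{\mathcal F}\Delta\,d\nu\le\nu(\mathcal F)\,O(L)+\int_{\mathcal F}\log\frac{d\nu}{d\sigma^n}\,d\nu+\nu(\mathcal F)\log\frac1{\nu(\mathcal F)}=o(L).$$

Since $\Delta\ge0$ and $g$ is bounded, $\Delta/L\to g$ in $L^1(\nu)$.

Finally, let $f$ be continuous and Lipschitz. Partition $\Theta$ into Borel cells $A_1,\dots,A_q$ of small diameter, and choose a point in each. For $s\in\{1,\dots,q\}^n$, let $p_s$ be the corresponding sequence of chosen points. Let $s(\theta)$ be the cell sequence of $\theta$. The Lipschitz property gives McShane's identity

$$-f(p_{s(\theta)})=\max_s\Big(-f(p_s)-n+\sum_t1_{A_{s_t}}(\theta_t)\Big).$$

After sorting the terms and adding a constant, the right side has the form (11). By uniform continuity, the left side is uniformly close to $-f(\theta)$. We have proved the following counterpart of Proposition 1.

**Proposition 4** *Let $f:\Theta^n\to\mathbb R$ be continuous and Lipschitz, and let $\varepsilon>0$. There are constellations $\mathbf B_\ell$ on $n$ slots, of norm $2^{O(\ell)}$, and numbers $e_\ell$ such that*

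$$\limsup_{\ell\to\infty}\int\Big|\frac{H_{\mathbf B_\ell}(\theta)-e_\ell}{\log\ell}-f(\theta)\Big|\,d\nu\le\varepsilon$$

*for every law $\nu$ with $D(\nu\|\sigma^n)<\infty$.*

### 4.4. One Profile for All Users

Suppose that numbers $a_i$ satisfy $|a_i-a_j|\le d_{ij}$ for all users. We find one continuous Lipschitz function whose mean under each $\mu_i^n$ is close to $na_i$.

The Kantorovich–Rubinstein theorem [16] says that, on a compact metric space, the optimal transport cost is the supremum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\phi$. Apply it to the metrics $\sum_t\min\{1,m\,\mathrm{dist}(\theta_t,\theta'_t)\}$, which increase to the Hamming metric as $m\to\infty$. Their optimal costs converge to $\mathsf T$ by weak compactness of the set of couplings.

By (2), there are therefore a length $n_0$ and continuous Lipschitz functions $\phi_{ij}$ on $\Theta^{n_0}$, with $\phi_{jj}=0$, such that

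$$\int\phi_{ij}\,d(\mu_i^{n_0}-\mu_j^{n_0})\ge n_0(d_{ij}-\varepsilon).$$

For $n$ a multiple of $n_0$, split $\theta$ into blocks of length $n_0$ and set

$$f(\theta)=\min_j\Big[na_j+\max_i\sum_{\rm blocks}\Big(\phi_{ij}(\text{block})-\int\phi_{ij}\,d\mu_j^{n_0}\Big)\Big].$$

This function is continuous and Lipschitz. By mixing and the ergodic theorem, under the law of user $l$ the $j$th bracket divided by $n$ converges to a constant. That constant equals $a_l$ if $j=l$. For every $j$, it is at least $a_j+d_{lj}-\varepsilon\ge a_l-\varepsilon$. Thus, for all large multiples $n$ of $n_0$,

$$\Big|\frac1n\int f\,d\mu_l^n-a_l\Big|\le2\varepsilon\quad\text{for every user }l.\tag{15}$$

### 4.5. Layered Transmit Strategy and Its Optimality

Let $r_1,\dots,r_K\ge0$ satisfy

$$r_{l+1}+\dots+r_k\le2d_{ij}\quad\text{whenever }k(i)=k>l=k(j).\tag{16}$$

By dropping zero-rate messages and merging the corresponding tiers, we may assume that all $r_k>0$. Write $\bar r_k=r_1+\dots+r_k$ and $\bar r_0=0$, and define

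$$a_i^{(k)}=\tfrac12\,|\bar r_{k(i)}-\bar r_k|,\qquad k=0,\dots,K.$$

By (16), $|a_i^{(k)}-a_j^{(k)}|\le d_{ij}$. Moreover, $a_i^{(k-1)}-a_i^{(k)}$ equals $r_k/2$ if $k(i)\ge k$, and $-r_k/2$ otherwise.

Use (15) and Proposition 4 to obtain independent constellations $\mathbf B_0,\dots,\mathbf B_K$ for these $K+1$ assignments, on a common number $n$ of slots. Let $\Gamma=2^{O(\ell)}$, with $\Gamma\ge2$, bound their norms. With independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors $\mathbf g_k$, the proposed input is

$$\mathbf x=\sum_{k=1}^K\mathbf s_k+\mathbf z,\qquad\mathbf s_k=\Gamma^{K-k+1}(\mathbf B_{k-1}+\mathbf g_k),\qquad\mathbf z=\mathbf B_K.\tag{17}$$

Layer $\mathbf s_k$ will carry $W_k$, and $\mathbf z$ is the AN.

Let $\mathbf x_k=\mathbf s_{k+1}+\dots+\mathbf s_K+\mathbf z$. Uniformly in $\theta$,

$$H_{\mathbf x_k}(\theta)=2n(K-k)\log\Gamma+H_{\mathbf B_k}(\theta)+O(1).\tag{18}$$

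This is immediate for $k=K$. For $k<K$, the upper bound follows from (F1), because $\mathbf x_k-\Gamma^{K-k}\mathbf B_k$ has second moment $O(\Gamma^{2(K-k)})$. For the lower bound, condition on $\mathbf x_{k+1}$. The entropy of a rounded vector is at least its differential entropy. The projections of $\mathbf g_{k+1}$ are i.i.d. unit Gaussian noise, so (F2) bounds that differential entropy below by the right side of (18).

Put $I_{k,i}=I(\mathbf s_k;Y_i\mid\mathbf s_1,\dots,\mathbf s_{k-1})$. This is the information that user $i$ would receive from the input $\mathbf x_{k-1}$, minus that from the input $\mathbf x_k$. By (3), (15), (18) and Proposition 4, for large $\ell$,

$$\min_{k(i)\ge k}I_{k,i}-\max_{k(j)<k}I_{k,j}\ge nL(r_k-20\varepsilon).\tag{19}$$

Choose $\varepsilon$ small enough that all these differences are positive.

Now code over many $n$-slot blocks. Layer $k$ has an independent codebook, drawn i.i.d. from the law of $\mathbf s_k$. Its words are indexed by $W_k$ and a uniform dummy index. The dummy rate per block is slightly above the maximum in (19), and the total rate is slightly below the minimum. The AN is drawn afresh in every block. By (A1), all the information densities involved obey the law of large numbers.

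*Reliability.* A user in tier $k$ decodes layers $1,\dots,k$ successively, treating the later layers as noise. The usual threshold-decoding bound shows that its error probability, averaged over codebooks, vanishes.

*Secrecy.* We use the soft-covering lemma [17]. For $m$ independent random codewords, the expected total variation between the induced and the nominal output laws is at most $\Pr(\imath>\log m-\gamma)+e^{-\gamma/2}$ for any $\gamma>0$, where $\imath$ is the information density.

Consider a user in tier $l$. Replace the codewords of layers $K,K-1,\dots,l+1$, in that order, by fresh i.i.d. sequences. At step $k$, condition on the messages, the fading and the earlier layers' codewords; the later layers are already i.i.d. noise. The dummy rate exceeds this user's value of $I_{k,j}$, so the replacement changes the joint law of the codebooks, messages and observation by vanishing total variation.

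After all replacements, the observation is independent of $W_{l+1},\dots,W_K$, given the codebooks and the lower messages. The leakage per slot therefore vanishes.

*Power.* Choose $\ell$ proportional to $\log P$, so that (17) has power at most $P/2$ per slot. By Markov's inequality, some choice of codebooks meets the power, reliability and secrecy requirements together. Letting $\varepsilon\to0$ slowly as $P\to\infty$ gives the rates $(r_k-o(1))\log\log P$.

*No AN.* For $K=1$, let $d$ be the smallest Bob–Eve distance. Assign $a_i=d$ to the Bobs and $a_i=0$ to the Eves. Use the resulting constellation as the only layer, with $\mathbf z=\mathbf 0$. The same code has rate $(d-o(1))\log\log P$, and every Bob decodes the whole transmitted sequence.

Combining these results with (8) and (9), we arrive at the main theorem.

**Theorem 1** *Consider the downlink (1) with $N_t\ge2$ and finitely many single-antenna, non-colluding users in nonempty tiers $0,\dots,K$. Suppose that their fading satisfies (A1)–(A2), that each user knows its own channel, and that Alice knows only the fading laws.*

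*(a) There is a constant $c$ such that all rates achievable at power $P$ satisfy*

$$R_{l+1}+\dots+R_k\le2d_{ij}\log\log(P+e)+c$$

*for every user $i$ in tier $k$ and every user $j$ in tier $l<k$.*

*(b) For all $r_1,\dots,r_K\ge0$ satisfying (16), rates $R_k=(r_k-o(1))\log\log P$ are simultaneously achievable as $P\to\infty$.*

*(c) If $K=1$ and $d$ is the smallest Ornstein distance between a Bob and an Eve, then*

$$\lim_{P\to\infty}\frac{C(P)}{\log\log P}=2d,\qquad\lim_{P\to\infty}\frac{C_0(P)}{\log\log P}=d.$$

*Moreover, $C(P)$ is bounded if and only if some Bob and some Eve have direction processes with the same law.*

## 5. EXAMPLES AND DISCUSSIONS

As a first example, consider memoryless Rayleigh fading with nonsingular correlation matrices $\mathbf R_h$ for Bob and $\mathbf R_{g,1},\dots,\mathbf R_{g,M}$ for the Eves. For memoryless processes, the Ornstein distance is the total variation distance between the single-slot laws.

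Let $N_t=2$, and let $\chi_m\ge1$ be the ratio of the two eigenvalues of $\mathbf R_h^{-1}\mathbf R_{g,m}$. After a linear change of coordinates, the ratio of the two channel entries has uniform phase for both users. Its squared modulus has distribution function $s/(1+s)$ for Bob and $s/(\chi_m+s)$ for Eve $m$. The densities cross once, at $s=\sqrt{\chi_m}$. Therefore

$$C(P)=\Big(2\min_m\frac{\sqrt{\chi_m}-1}{\sqrt{\chi_m}+1}+o(1)\Big)\log\log P.$$

Neither the strengths of the Eves nor their number enters the coefficient, except through this minimum.

As a second example, let Bob and one Eve have spatially white Gauss–Markov Rayleigh fading, with one-step correlations $\alpha_b\ne\alpha_e$ in $[0,1)$. Let Eve's average gain be at least Bob's. Her correlation-based SINR is then at least his for every beamformer and AN covariance. The design problem of [1] is thus infeasible whenever Bob's target exceeds Eve's limit.

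The direction processes nevertheless differ. Let $\psi(\alpha)=\mathrm E|\mathbf u(\theta_1)^H\mathbf u(\theta_2)|^2$ for two consecutive directions. Given the first channel vector, the second is Rician about it, with a Rice factor increasing in $\alpha$. So $\psi$ is strictly increasing. Since the integrand lies in $[0,1]$, (2) gives

$$d\ge\tfrac12|\psi(\alpha_b)-\psi(\alpha_e)|>0.$$

The secrecy capacity is therefore unbounded, however strong Eve is. For $\alpha_b=\alpha_e$ it is bounded, in agreement with [4] in the memoryless case. In this example both single-slot direction laws equal $\sigma$. By (3), a signal and AN drawn independently from slot to slot give only a bounded advantage, so the space-time construction of Sec. 4.3 is essential here.

In the power-minimization terms of [1], suppose that $d>0$. Every secrecy rate $R$ is then feasible. As $R\to\infty$, the least power satisfies $\log\log P^\star\sim R/(2d)$ with AN and $\log\log P^\star\sim R/d$ without it. The two halves of the coefficient have separate sources in (17). The signal constellation overlaps itself more for the Eves, which hides information from them. The AN overlaps itself more for the Bobs, which leaves gaps through which they can see the signal.

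These results are asymptotic. The construction uses exponentially many layers and very large powers, and we make no claim of gains at practical SNR. Assumption (A2) excludes perfect CSI of Bob at the transmitter, as well as perfectly predictable fading directions. Colluding users, multiple-antenna receivers and the terms below order $\log\log P$ are not treated here.
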